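# A Short Proof of the Pointwise Maximal Leakage Guarantee for Nash Equilibrium Computation of Aggregative Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Distributed computation of a Nash equilibrium (NE) reveals information about the players' cost functions. Cheng, Chen, Oechtering, and Skoglund bounded this disclosure in terms of pointwise maximal leakage (PML), for arbitrary priors and a general class of algorithms with Laplace noise. We give a short proof of their theorem at full strength: write down the density of the observations, apply the triangle inequality once, and average over the prior. The proof works directly from the definition of PML. We also reprove both of their comparisons with differential privacy (DP). The comparison in the entire view follows by the same averaging. The separation in the individual view follows because the triangle inequality is an equality at the noise-free observation. This equality also gives a converse to the main theorem when the sensitivity does not depend on the observation, under mild regularity conditions.

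## I. Introduction

In an aggregative game, a player's cost depends on its own strategy and on the average of all strategies. Players who compute an NE without a coordinator exchange estimates of this average, and an eavesdropper can use those messages to learn their costs.

The usual protection is to add noise and certify the result by DP [2]. Huang, Mitra, and Vaidya [3] did this for distributed optimization, and Ye, Hu, Xie, and Xu [4] for aggregative games. However, a DP parameter takes no account of the prior, and it can understate what an adversary learns about one participant when the data are correlated [5], [6].

PML [7], [8] measures how much an observation improves an adversary's expected gain over what the prior already allows. Cheng, Chen, Oechtering, and Skoglund [1] applied it to NE computation. Their main result, [1, Theorem 1], bounds the PML through a prior average involving the algorithm's sensitivities. Their proof uses the Rényi-divergence characterization of PML and three lemmas. These rearrange the suprema, express a likelihood ratio as a quotient of integrals over state trajectories matched by a bijection, and bound the integrands. Two further lemmas lead to their separation of PML from DP.

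The tools of our shorter argument are standard. Fixing the transcript of an adaptive Laplace mechanism and multiplying conditional densities goes back to Dwork, McSherry, Nissim, and Smith [2]; see [11] for a recent use. The fact that the observations and costs determine the trajectory is noted in [1], following [3], and [1] also uses the triangle inequality. Zhao, Saeidian, and Oechtering [10, Appendix B] average that inequality over a prior for one-step linear queries with independent records. Our contributions are as follows.

- We prove the main theorem of [1] from one inequality (Lemma 1 and Theorem 1). The trajectory integrals, the bijection, the rearrangement of suprema, and the Rényi-divergence characterization are not needed.
- In the entire view, we recover [1, Theorem 2] by the same averaging (Theorem 2).
- In the individual view, we obtain [1, Theorem 3], with an explicit rate, from the equality case of Lemma 1 (Theorem 3). This replaces Lemmas 4 and 5 of [1] and the DP theorem imported there from [4].
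- We show that the same equality case makes the main bound exact for a class of algorithms (Corollary 1).

Section II fixes the model and definitions. Section III presents the main theorem, and Section IV the two comparisons. Section V gives an example, and Section VI concludes. The proofs are in the Appendix and use no result from the privacy literature.

*Notations:* We write $[N]=\{1,\dots,N\}$, $1_n$ for the all-ones vector in $\mathbb R^n$, and $\|\cdot\|_1$ for the sum of the absolute values of all coordinates. Logarithms are natural.

## II. Problem Formulation and Privacy Definitions

This section recalls the setting of [1].

### A. Game Model and NE Computation

Player $i\in[N]$ chooses $x_i\in\Omega_i\subseteq\mathbb R^n$ and pays $f_i(x)=\bar f_i(x_i,\delta(x))$, where $\delta(x)=\frac1N\sum_jx_j$. An NE is a strategy profile at which each $x_i$ minimizes $f_i$ with the other strategies held fixed.

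The secret $f=(f_1,\dots,f_N)$ is a realization of a random variable $F$ in a standard Borel space, with an arbitrary prior $P_F$. Let $S$ be the set of possible cost profiles. We require only that $P_F(S)=1$, so the choice $S=\operatorname{supp}(P_F)$ of [1] is included.

Algorithm $\mathcal A$ starts from fixed values $v_i^0=x_i^0$ and, for $k=0,\dots,T$, performs

$$
\begin{aligned}
o_i^k&=v_i^k+\zeta_i^k,\\
x_i^{k+1}&=h_x(x_i^k,v_i^k,\lambda^k,f_i),\\
v_i^{k+1}&=h_v(v_i^k,x_i^{k+1},x_i^k,o^k,\gamma^k).
\end{aligned}\tag{1}
$$

Here $v_i^k$ estimates the aggregate, $\lambda^k,\gamma^k>0$ are stepsizes, and $h_x,h_v$ are arbitrary measurable maps. A symbol without a player index stacks all players. The adversary sees $\boldsymbol o=(o^0,\dots,o^T)$, a realization of a random variable $O$.

We say that $\mathcal A$ *uses Laplace noise* if all noise coordinates are independent of one another and of $F$, and those at iteration $k$ have density $(2M^k)^{-1}e^{-|t|/M^k}$, with $M^k>0$.

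Let $p_f$ be the density of $O$ given $F=f$, and put $p(\boldsymbol o)=\mathbb E[p_F(\boldsymbol o)]$. We call $\boldsymbol o$ *possible* if $0<p(\boldsymbol o)<\infty$, which holds almost surely. Throughout, $\boldsymbol o$ ranges over possible observations. By Bayes' rule, the posterior of $F$ has density $p_f(\boldsymbol o)/p(\boldsymbol o)$ with respect to $P_F$.

### B. Pointwise Maximal Leakage

**Definition 1 (PML [7], [8]).** For $Z=F$ or $Z=F_i$, let

$$
\ell(Z\to\boldsymbol o)=\log\sup_{W,g}\frac{\sup_Q\int_W\mathbb E[g(Z,w)\mid O=\boldsymbol o]\,Q(dw)}{\sup_{w\in W}\mathbb E[g(Z,w)]}.
$$

Here $W$ is a measurable space of guesses, $Q$ is a probability distribution on $W$, and $g\ge0$ is a measurable gain function for which the denominator is positive and finite. Algorithm $\mathcal A$ is *$\epsilon$-PML* if $\ell(F\to O)\le\epsilon$ almost surely.

We use two immediate consequences of the definition. The first is

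$$
p_{f'}(\boldsymbol o)\le e^\epsilon p(\boldsymbol o)\ \text{ for all }f'\in S
\quad\Longrightarrow\quad \ell(F\to\boldsymbol o)\le\epsilon.\tag{2}
$$

Indeed, every guess $w$ then satisfies

$$
\mathbb E[g(F,w)\mid O=\boldsymbol o]=\mathbb E\Big[g(F,w)\frac{p_F(\boldsymbol o)}{p(\boldsymbol o)}\Big]\le e^\epsilon\,\mathbb E[g(F,w)].
$$

The second comes from taking $g$ to be the indicator of a value $z$ of positive probability:

$$
e^{\ell(Z\to\boldsymbol o)}\ge\frac{\mathbb P(Z=z\mid O=\boldsymbol o)}{\mathbb P(Z=z)}.\tag{3}
$$

### C. Differential Privacy

**Definition 2 (DP [2]).** Algorithm $\mathcal A$ is *$\epsilon$-DP for groups of size $m$* if $p_f(\boldsymbol o)\le e^\epsilon p_{f'}(\boldsymbol o)$ for all $\boldsymbol o$ and all $f,f'\in S$ that differ in at most $m$ entries. For $m=1$, it is called *$\epsilon$-DP*.

Thus the case $m=N$ compares all pairs of profiles, as in the proof of [1, Theorem 2].

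## III. Privacy Guarantee with PML

Given $f$ and $\boldsymbol o$, the last two lines of (1) form a deterministic recursion. Write $v^k(f,\boldsymbol o)$ for the resulting estimate. It is a measurable function of $f$ and $o^0,\dots,o^{k-1}$ alone. The sensitivity of [1] and its normalized sum are

$$
\Delta(k,f,f',\boldsymbol o)=\|v^k(f,\boldsymbol o)-v^k(f',\boldsymbol o)\|_1,
\qquad
D(f,f',\boldsymbol o)=\sum_{k=0}^T\frac{\Delta(k,f,f',\boldsymbol o)}{M^k}.
$$

In [1], $\Delta$ is written as a supremum over two sets of trajectories. Each set has one element, so the definitions agree.

Let $\boldsymbol o_{f'}$ be the *noise-free observation* of $f'$, obtained by running (1) with costs $f'$ and all $\zeta_i^k=0$. The following lemma is proved in Appendix A.

**Lemma 1.** *Suppose $\mathcal A$ uses Laplace noise. Then every $\boldsymbol o\in\mathbb R^{Nn(T+1)}$ is possible, and for all $f,f'$,*

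$$
p_f(\boldsymbol o)\ge e^{-D(f,f',\boldsymbol o)}\,p_{f'}(\boldsymbol o),\tag{4}
$$

*with equality when $\boldsymbol o=\boldsymbol o_{f'}$.*

Inequality (4) is equivalent to [1, Lemma 3]; here it is read directly from the density. Averaging it over $f$ gives the main theorem, as shown in Appendix B.

**Theorem 1 ([1, Theorem 1]).** *Suppose $\mathcal A$ uses Laplace noise. For any prior $P_F$, if*

$$
\inf_{\boldsymbol o,\ f'\in S}\ \mathbb E\left[\exp\left(-\sum_{k=0}^T\frac{\Delta(k,F,f',\boldsymbol o)}{M^k}\right)\right]\ge e^{-\epsilon},\tag{5}
$$

*then $\mathcal A$ is $\epsilon$-PML.*

The prior may be discrete or continuous, and the players' costs may be correlated. Replacing $\Delta$ by an upper bound can only decrease the left side of (5). Taking its supremum over $(f',\boldsymbol o)$, or over $(f,f',\boldsymbol o)$, therefore gives Corollaries 1 and 2 of [1].

The equality case of Lemma 1 supplies a converse.

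**Corollary 1.** *Suppose $\mathcal A$ uses Laplace noise, $S$ is countable, and each $f\in S$ has positive probability. Suppose also that, for $f,f'\in S$, every $v^k(f,\cdot)$ is continuous and $D(f,f',\boldsymbol o)$ does not depend on $\boldsymbol o$. Then $\mathcal A$ is $\epsilon$-PML if and only if (5) holds.*

We also prove the extension to infinitely many iterations that is mentioned in [1].

**Corollary 2.** *Theorem 1 holds for $T=\infty$, with $\boldsymbol o$ in (5) ranging over all infinite sequences.*

Both corollaries are proved in Appendix E. None of the three theorems depends on them.

## IV. Comparison between PML and DP

We first consider leakage about the whole profile, and then leakage about one player.

### A. In the Entire View

Put $\Delta''(k)=\sup_{\boldsymbol o}\sup_{f,f'\in S}\Delta(k,f,f',\boldsymbol o)$. The next result is proved in Appendix C.

**Theorem 2 ([1, Theorem 2]).** *Fix any prior $P_F$ and any $\epsilon_1\ge0$.*

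*(1) If $\mathcal A$ is $\epsilon_1$-DP for groups of size $N$, then it is $\epsilon_2$-PML with $\epsilon_2\le\epsilon_1$, where*

$$
e^{-\epsilon_2}=\inf_{\boldsymbol o,\ f'\in S}\mathbb E\left[\frac{p_F(\boldsymbol o)}{p_{f'}(\boldsymbol o)}\right].
$$

*(2) If $\mathcal A$ uses Laplace noise and $\sum_{k=0}^T\Delta''(k)/M^k\le\epsilon_1$, then it is $\epsilon_1$-DP for groups of size $N$. It is also $\epsilon_2$-PML with $\epsilon_2\le\epsilon_1$, where $e^{-\epsilon_2}$ is the left side of (5).*

### B. In the Individual View

For $F_i$ with finitely many values, put $\epsilon_{\max}(F_i)=-\log\min_z\mathbb P(F_i=z)$. This is the worst-case leakage of publishing $F_i$ itself. Theorem 3 of [1] states that an algorithm with any prescribed positive DP parameter can come arbitrarily close to this leakage.

We use a Cournot-type game with $\Omega_i=\mathbb R^n$ and two possible marginal costs:

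$$
f_i(x)=x_i^{\top}\big(\delta(x)+a\theta_i1_n\big),\qquad\theta_i\in\{0,1\},\tag{6}
$$

where $a>0$. Each cost is strictly convex in the player's own strategy. The first-order conditions form a linear system with the positive definite matrix $\frac1N(I_N+1_N1_N^\top)\otimes I_n$, so the game has a unique NE. We identify $f$ with $\theta\in S=\{0,1\}^N$, and $F$ with a random vector $\Theta$.

As in [1], the algorithm is the gradient scheme of [4]. For (6), it reads

$$
\begin{aligned}
x_i^{k+1}&=x_i^k-\lambda^k\big(v_i^k+x_i^k/N+a\theta_i1_n\big),\\
v_i^{k+1}&=\frac1N\sum_{j=1}^No_j^k+x_i^{k+1}-x_i^k.
\end{aligned}\tag{7}
$$

We use the prior of Saeidian, Oechtering, and Skoglund [9], which is also the one in [1]. Let $0<\alpha<1/2$, $0<\beta\le1$, and $\mathbb P(\Theta_1=0)=\alpha$. Given $\Theta_1$, all other entries equal $\Theta_1$ with probability $\beta$. The remaining $2^{N-1}-1$ configurations share the probability $1-\beta$ equally. For $\beta<1$, this prior has full support.

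The following quantitative form of [1, Theorem 3] is proved in Appendix D.

**Theorem 3.** *Fix $\epsilon_1>0$, $\alpha$ and $\beta$ as above, a finite horizon $T\ge1$, and any positive stepsizes and Laplace scales. For each $N\ge2$, we have $\max_i\epsilon_{\max}(F_i)=\log(1/\alpha)$, and there is $a>0$ such that*

*(1) algorithm (7) is $\epsilon_1$-DP, and*

*(2) the noise-free observation $\boldsymbol o_0$ of the profile $\theta=0$ satisfies*

$$
\ell(F_1\to\boldsymbol o_0)\ge-\log\left(\alpha+\frac5\beta\Big(\frac{1+e^{-\epsilon_1}}2\Big)^N\right).\tag{8}
$$

*Hence, for every $\epsilon_2\in(0,\max_i\epsilon_{\max}(F_i))$ and all sufficiently large $N$,*

$$
\sup_{\boldsymbol o}\max_{i\in[N]}\ell(F_i\to\boldsymbol o)>\epsilon_2.
$$

**Remark 1.** At $\boldsymbol o_0$, the likelihood of $\theta$ is proportional to $e^{-\epsilon_1\|\theta\|_1}$. Ghosh and Kleinberg [6] call such a likelihood maximally biased, and it also underlies the one-step separation in [9]. Both papers obtain it in the tail of a noisy count. Lemma 1 produces it inside an iterative algorithm. We then need only the posterior probability of one profile, whereas [1] and [9] calculate both conditional densities given the first entry.

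**Remark 2.** By (8), the leakage still tends to $\log(1/\alpha)$ for varying $\beta=\beta(N)$, provided that $((1+e^{-\epsilon_1})/2)^N=o(\beta(N))$. Some restriction is necessary, although [1, Lemma 5(3)] is stated for every $\beta(N)\in(0,1)$. For $\beta(N)=2^{1-N}$, the other entries are independent of $\Theta_1$. Averaging the DP inequality over them shows that the two densities of $O$ given $\Theta_1$ are within a factor $e^{\epsilon_1}$ of each other. Hence, for all $N$ and $\boldsymbol o$,

$$
e^{\ell(F_1\to\boldsymbol o)}\le\frac1{\alpha+(1-\alpha)e^{-\epsilon_1}}<\frac1\alpha.
$$

The statement of [1, Theorem 3] is unaffected, since a constant $\beta$ suffices.

## V. Numerical Example

Take $\beta=1$ in Theorem 3, so that $F_1$ determines $F$. By (10) below, the two profiles of positive probability satisfy $D=N\epsilon_1$. Theorem 1, applied to these two profiles, bounds the leakage by

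$$
-\log\big(\alpha+(1-\alpha)e^{-N\epsilon_1}\big),
$$

and Corollary 1 shows that this value is exact. The table evaluates it for $\alpha=1/4$ and $\epsilon_1=0.1$, where $\epsilon_{\max}(F_1)=\log4\approx1.386$.

| $N$ | DP parameter | Exact PML parameter | DP parameter for groups of size $N$ |
|---|---|---|---|
| 2 | 0.1 | 0.146 | 0.2 |
| 10 | 0.1 | 0.643 | 1 |
| 20 | 0.1 | 1.046 | 2 |
| 50 | 0.1 | 1.366 | 5 |

The leakage stays below the group parameter, as in Theorem 2. It approaches $\epsilon_{\max}(F_1)$ while the DP parameter stays fixed, as in Theorem 3.

## VI. Conclusion and Discussion

The PML guarantee of [1] is the prior average of one triangle inequality. The same averaging gives the comparison with group DP, and the equality case gives the separation for correlated costs. When the sensitivity depends on the observation, the infimum in (5) need not be attained at a noise-free observation. Our argument then proves the guarantee but does not determine the exact leakage.

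## Appendix

### A. Proof of Lemma 1

Given $F=f$ and $o^0,\dots,o^{k-1}$, the next observation is $v^k(f,\boldsymbol o)$ plus fresh Laplace noise. Multiplying these conditional densities gives

$$
p_f(\boldsymbol o)=c\,\exp\left(-\sum_{k=0}^T\frac{\|o^k-v^k(f,\boldsymbol o)\|_1}{M^k}\right),
\qquad c=\prod_{k=0}^T(2M^k)^{-Nn}.\tag{9}
$$

In particular, $0<p(\boldsymbol o)\le c$. Substituting

$$
\|o^k-v^k(f,\boldsymbol o)\|_1\le\|o^k-v^k(f',\boldsymbol o)\|_1+\Delta(k,f,f',\boldsymbol o)
$$

in (9) gives (4). If $\boldsymbol o=\boldsymbol o_{f'}$, then $o^k=v^k(f',\boldsymbol o)$ for every $k$, so equality holds. $\square$

### B. Proof of Theorem 1

Fix $\boldsymbol o$ and $f'\in S$. Averaging (4) over $f\sim P_F$ and using (5) gives

$$
p(\boldsymbol o)\ge\mathbb E\big[e^{-D(F,f',\boldsymbol o)}\big]\,p_{f'}(\boldsymbol o)\ge e^{-\epsilon}p_{f'}(\boldsymbol o).
$$

By (2), $\ell(F\to\boldsymbol o)\le\epsilon$ for every $\boldsymbol o$. $\square$

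### C. Proof of Theorem 2

(1) Group DP gives $p_{f'}(\boldsymbol o)\ge e^{-\epsilon_1}p(\boldsymbol o)>0$, so the ratios are defined. Their expectation is $p(\boldsymbol o)/p_{f'}(\boldsymbol o)$, and (2) yields $\epsilon_2$-PML. Each ratio is at least $e^{-\epsilon_1}$, so $\epsilon_2\le\epsilon_1$.

(2) The hypothesis gives $D(f,f',\boldsymbol o)\le\epsilon_1$ for all $f,f'\in S$. Hence (4) yields group DP, and the left side of (5) is at least $e^{-\epsilon_1}$. Theorem 1 yields $\epsilon_2$-PML. $\square$

### D. Proof of Theorem 3

The conditional probability $s_i$ that $\Theta_i=\Theta_1$ is the same for both values of $\Theta_1$. Thus $\mathbb P(\Theta_i=0)=s_i\alpha+(1-s_i)(1-\alpha)$ lies in $[\alpha,1-\alpha]$ and equals $\alpha$ for $i=1$. This gives $\max_i\epsilon_{\max}(F_i)=\log(1/\alpha)$.

(1) Subtract the recursions (7) for $\theta$ and $\theta'$ at the same $\boldsymbol o$. The observations cancel. By induction, the differences in $x_i^k$ and $v_i^k$ are $a(\theta_i-\theta_i')y^k1_n$ and $a(\theta_i-\theta_i')u^k1_n$, where

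$$
y^0=u^0=0,\qquad u^{k+1}=-\lambda^k(u^k+y^k/N+1),\qquad y^{k+1}=y^k+u^{k+1}.
$$

The number $\kappa=n\sum_{k=0}^T|u^k|/M^k$ does not depend on $a$, and it is positive because $u^1=-\lambda^0$. Choosing $a=\epsilon_1/\kappa$ gives

$$
D(\theta,\theta',\boldsymbol o)=\epsilon_1\|\theta-\theta'\|_1.\tag{10}
$$

By (4), the algorithm is $\epsilon_1$-DP.

(2) Put $r=e^{-\epsilon_1}$. By (10) and the equality case of Lemma 1, $p_\theta(\boldsymbol o_0)=r^{\|\theta\|_1}p_0(\boldsymbol o_0)$. The event $\Theta=0$ has prior probability $\alpha\beta$ and implies $\Theta_1=0$. So (3) and Bayes' rule give

$$
e^{\ell(F_1\to\boldsymbol o_0)}\ge\frac{\mathbb P(\Theta=0\mid O=\boldsymbol o_0)}{\alpha}=\frac{\beta}{\mathbb E\big[r^{\|\Theta\|_1}\big]}.
$$

Every profile other than $0$ and $1_N$ has probability at most $1/(2^{N-1}-1)\le2^{2-N}$. Since $\sum_\theta r^{\|\theta\|_1}=(1+r)^N$ and $r\le(1+r)/2$,

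$$
\mathbb E\big[r^{\|\Theta\|_1}\big]\le\alpha\beta+r^N+2^{2-N}(1+r)^N\le\alpha\beta+5\Big(\frac{1+r}2\Big)^N.
$$

This proves (8). As $r<1$, the right side of (8) tends to $\log(1/\alpha)$, which gives the last assertion. $\square$

### E. Proofs of Corollaries 1 and 2

*Corollary 1.* Sufficiency is Theorem 1. For necessity, fix $f'\in S$. By (3), $\epsilon$-PML implies $p_{f'}\le e^\epsilon p$ almost surely, and hence Lebesgue-almost everywhere because $p>0$. Both sides are continuous, by (9) and dominated convergence, so the inequality holds everywhere. At $\boldsymbol o_{f'}$, the equality case of Lemma 1 turns it into $\mathbb E[e^{-D(F,f',\boldsymbol o_{f'})}]\ge e^{-\epsilon}$. Since $D$ does not depend on the observation, (5) follows. $\square$

*Corollary 2.* Truncating the nonnegative series in (5) preserves that condition. Appendix B therefore gives

$$
\mathbb P(F\in B\mid O^0,\dots,O^t)\le e^\epsilon P_F(B)
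$$

for every finite $t$ and every measurable $B$. By martingale convergence, the left side tends almost surely to $\mathbb P(F\in B\mid O)$. Outside one null set, the limiting inequality holds for all $B$ in a countable generating algebra, and then for all measurable $B$ by the monotone class theorem. Thus the posterior is almost surely at most $e^\epsilon P_F$ as a measure. Integrating a nonnegative gain, as in (2), gives $\ell(F\to O)\le\epsilon$ almost surely. $\square$

## References

[1] Z. Cheng, G. Chen, T. J. Oechtering, and M. Skoglund, "Privacy guarantee for Nash equilibrium computation of aggregative games based on pointwise maximal leakage," arXiv:2510.21668, 2025.

[2] C. Dwork, F. McSherry, K. Nissim, and A. Smith, "Calibrating noise to sensitivity in private data analysis," in *Proc. Theory of Cryptography Conf.*, 2006, pp. 265–284.

[3] Z. Huang, S. Mitra, and N. Vaidya, "Differentially private distributed optimization," in *Proc. Int. Conf. Distributed Computing and Networking*, 2015; arXiv:1401.2596.

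[4] M. Ye, G. Hu, L. Xie, and S. Xu, "Differentially private distributed Nash equilibrium seeking for aggregative games," *IEEE Trans. Autom. Control*, vol. 67, no. 5, 2022; preprint arXiv:1911.10514.

[5] D. Kifer and A. Machanavajjhala, "No free lunch in data privacy," in *Proc. ACM SIGMOD*, 2011, pp. 193–204.

[6] A. Ghosh and R. Kleinberg, "Inferential privacy guarantees for differentially private mechanisms," arXiv:1603.01508, 2016.

[7] S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund, "Pointwise maximal leakage," *IEEE Trans. Inf. Theory*, vol. 69, no. 12, pp. 8054–8080, 2023.

[8] S. Saeidian, G. Cervia, T. J. Oechtering, and M. Skoglund, "Pointwise maximal leakage on general alphabets," in *Proc. IEEE ISIT*, 2023, pp. 388–393.

[9] S. Saeidian, T. J. Oechtering, and M. Skoglund, "Evaluating differential privacy on correlated datasets using pointwise maximal leakage," in *Privacy Technologies and Policy*, Springer, 2024, pp. 73–86; arXiv:2502.05516.

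[10] H. Zhao, S. Saeidian, and T. J. Oechtering, "Context-aware privacy bounds for linear queries," arXiv:2601.02855, 2026.

[11] M. Maithripala, C. Qiu, and Z. Lin, "Communication-efficient differentially private gradient tracking for distributed optimization via local updates," arXiv:2610.04854, 2026.
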